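# Tight approximation exponents for $L_1/L_2$ and $L_1/S_K$ minimization under the randomized exponential time hypothesis

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurately the $L_1/L_2$ and $L_1/S_K$ models of sparse recovery can be minimized in polynomial time. For $m$ equations in $n$ unknowns without box constraints, a simple algorithm approximates the $L_1/L_2$ model within a factor $O(m^{1/4})$. It approximates the $L_1/S_K$ model within $2K$ and, if $n\ge 2m$, within $O(m^{1/3})$. Assuming the randomized exponential time hypothesis, we prove that no polynomial-time algorithm improves any of the exponents $1/4$, $1$ and $1/3$ in the worst case. The lower bounds hold even when the system has a 0–1 solution with $K$ nonzero entries, and they extend to box constraints and penalty models. Under the same hypothesis, no polynomial-time algorithm distinguishes a matrix with $m^{\epsilon}$ linearly dependent columns from one for which $\ell_1$ minimization recovers every $m^{1-\epsilon}$-sparse vector. The proof rests on a rigidity lemma for polynomials that agree to high order where horizontal and vertical lines cross.

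*MSC:* 90C26, 90C32, 90C60, 68Q17

*Keywords:* Fractional programming; Sparse recovery; Null space property; Hardness of approximation

## 1. Introduction

Ratios of norms are scale-invariant measures of sparsity, and their minimization is a main application of nonsmooth fractional programming. This paper concerns the problem

$$\min\left\{F(x):=\frac{\|x\|_1}{g(x)}:\ Ax=b,\ x\in[\underline x,\overline x]^n\right\}\tag{1.1}$$

and its penalty form

$$\min\left\{\frac{\lambda\|x\|_1+\frac12\|Ax-b\|_2^2}{g(x)}:\ x\in[\underline x,\overline x]^n,\ x\ne0\right\},\tag{1.2}$$

where $g$ is a norm, $A\in\mathbb Q^{m\times n}$, $0\neq b\in\mathbb Q^m$ and $\lambda>0$. The bounds $\underline x\le0$ and $\overline x\ge1$ are fixed, and are rational or infinite. We say that there is *no box* when both are infinite. Two denominators are of interest.

**Example 1** *($L_1/L_2$ model [18]).* Here $g=\|\cdot\|_2$. If a $K$-sparse vector is feasible, the optimal value of (1.1) is at most $\sqrt K$.

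**Example 2** *($L_1/S_K$ model [16]).* Here $g(x)=\|x\|_{(K)}$, the sum of the $K$ largest of the numbers $|x_i|$, and $K$ is part of the input. If a $K$-sparse vector is feasible, the optimal value of (1.1) is $1$.

Li, Shen, Zhang and Zhou [16] introduced Example 2, together with a proximal algorithm with backtracked extrapolation (PGSA_BE) that applies to (1.2) in both examples. This algorithm and its successors, such as [26], are guaranteed to reach critical points. Exact recovery theorems, such as the one in [25], concern global minimizers. It is therefore natural to ask how close to the global minimum an efficient algorithm can be guaranteed to come.

Tao, Zhang and Zhao [20] proved that exact $L_1/L_2$ minimization is strongly NP-hard. The minimum of the $L_1/S_K$ function over $\ker A$ is the reciprocal of the null space constant of $A$, which is NP-hard to compute by Tillmann and Pfetsch [21]. Computable bounds for that constant appear in [5,6,14]. For the related restricted isometry property, see [24] for a constant gap in the worst case and [23] for average-case hardness.

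The closest result to ours is due to Bhattiprolu [3], and follows work on the sparsest vector in a subspace [4]. It shows that the optimal ratio of the $\ell_1$ and $\ell_2$ norms over a subspace is hard to approximate within an almost polynomial factor, unless NP is contained in randomized quasi-polynomial time. That result does not determine the best achievable factor. We determine its exponent under a stronger but standard hypothesis, the randomized form of the exponential time hypothesis [13].

**Assumption 1.** There is $\kappa>0$ such that no randomized algorithm with error probability at most $1/3$ decides satisfiability of 3-CNF formulas with $N$ variables in time $O(2^{\kappa N})$.

The following table summarizes Theorems 3.2 and 5.2 for problem (1.1). Here $\epsilon>0$ is arbitrary.

| Quantity | Achievable in polynomial time | Not achievable under Assumption 1 |
|---|---|---|
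| Approximation factor, $L_1/L_2$, no box | $\sqrt2\,m^{1/4}$ | $m^{1/4-\epsilon}$ |
| Approximation factor, $L_1/S_K$, no box, $n\ge2m$ | $3m^{1/3}$ | $m^{1/3-\epsilon}$ |
| Approximation factor, $L_1/S_K$ | $2K$ | $K^{1-\epsilon}$ |
| Objective value in either model, if a 0–1 vector with $K$ ones is feasible | $2K$ | $K^{1-\epsilon}$ |

The upper bounds are elementary and use the $\ell_1/\ell_\infty$ linear programs of [7,14,19]. The lower bounds are our main contribution, and they also hold for (1.2) with $\lambda=1$. All of them come from one gap theorem (Theorem 5.1), which also shows that the sparsity level recoverable by $\ell_1$ minimization is hard to locate between $m^\epsilon$ and $m^{1-\epsilon}$. These are worst-case statements. The instances that defeat a given algorithm have $n$ polynomial in $m$, with a degree that depends on the running time of the algorithm.

Several earlier ideas enter the proof. Encoding the consistency of local assignments by linear equations goes back to [1,8]. Comparing polynomials on horizontal and vertical lines is the bivariate low-degree test [17], and nearly linear gaps for two-variable constraint problems were obtained by other means in [9]. The passage from graph expansion to null space bounds is in the spirit of [2]. We use the interpolated differential equation and the iterated separants with which Kalev and Ta-Shma [15], following [11], showed that multiplicity codes give expanders. The new step is Lemma 4.3, which uses two such equations to assemble a single bivariate polynomial from a sparse pattern of agreements. It is reminiscent of the role of doubly ruled surfaces in [12].

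Section 2 collects the tools. Section 3 gives the approximation algorithm. Section 4 associates a matrix with a Boolean formula and analyzes its null space. Section 5 derives the lower bounds, and Section 6 concludes.

## 2. Notation and preliminaries

We write $[n]:=\{1,\dots,n\}$. Running times are measured in bit operations. An algorithm *approximates* a problem within a factor $\gamma$ if, on every feasible instance, it returns a feasible point whose objective value is at most $\gamma$ times the infimum. Randomized algorithms must succeed with probability at least $2/3$.

### 2.1. Null space constants and random projections

For a matrix $A$ with nontrivial kernel, the null space constant of order $L$ is

$$\alpha_L(A):=\max\{\|x\|_{(L)}/\|x\|_1:\ Ax=0,\ x\ne0\}.$$

Every $L$-sparse $\tilde x$ is the unique minimizer of $\|x\|_1$ subject to $Ax=A\tilde x$ if and only if $\alpha_L(A)<1/2$ [10, Theorem 4.5].

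**Lemma 2.1.** *There is an absolute constant $C_0$ with the following property. Let $B\in\mathbb R^{m_0\times n}$ have columns of Euclidean norm at most $\beta$, and let $G\in\{\pm1\}^{m\times m_0}$ be uniformly random. With probability at least $0.99$,*

$$\sqrt m\,\|Bx\|_2\le\|GBx\|_2+C_0\beta\sqrt{\log(2n)}\,\|x\|_1\qquad\text{for all }x\in\mathbb R^n.$$

**Proof.** The matrix deviation inequality [22, Theorem 9.1.1] states that, for a bounded set $Z\subseteq\mathbb R^{m_0}$ and a standard Gaussian vector $\zeta$,

$$\mathbb E\sup_{z\in Z}\big|\|Gz\|_2-\sqrt m\|z\|_2\big|\le C\,\mathbb E\sup_{z\in Z}|\langle\zeta,z\rangle|,$$

where $C$ is absolute. For $Z=\{Bx:\|x\|_1\le1\}$, the last expectation is at most $\beta\sqrt{2\log(2n)}$. Markov's inequality and homogeneity finish the proof. □

### 2.2. Differential equations over a prime field

Let $\mathbb F$ be the field with $p$ elements, $p$ prime, and fix $k\ge2$. For an element $f$ of a commutative $\mathbb F$-algebra with a derivation, put $Jf:=(f,f',\dots,f^{(k-1)})$.

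Let $Q\in\mathbb F[y_0,\dots,y_{k-1}]$ be nonconstant, of total degree at most $D<p$. We say that $f$ *solves* $Q$ if $Q(Jf)=0$. The *separant* $\widehat Q$ is the partial derivative of $Q$ with respect to the variable of largest index that occurs in $Q$. It is nonzero because $D<p$.

**Proposition 2.2.** *The following statements hold.*

(i) *There are polynomials $H_j\in\mathbb F[y_0,\dots,y_{k-1}]$, $j\ge0$, depending only on $Q$, such that $\deg H_j\le1+2j(D-1)$ and every solution $f$ of $Q$, in any such algebra, satisfies*
$$\widehat Q(Jf)^{2j}f^{(j)}=H_j(Jf).$$

(ii) *Let $f_1,f_2\in\mathbb F(z)$ solve $Q$ and have no pole at $z_0\in\mathbb F$. Suppose that $Jf_1(z_0)=Jf_2(z_0)$ and that $\widehat Q$ is nonzero at this vector. If $f_1-f_2$ is a fraction with numerator of degree less than $p$, then $f_1=f_2$.*

We prove this in Appendix A.

**Definition 2.3** *(Depth).* Put $Q_0:=Q$ and $Q_{j+1}:=\widehat{Q_j}$, stopping at the first constant polynomial, which is nonzero. The *depth* of $\varphi\in\mathbb F[z]^k$ is the least $j$ such that $Q_j(\varphi)$ is not the zero polynomial. This applies in particular to constant vectors.

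Suppose that the entries of $\varphi$ have degree less than $d$. Then each $Q_j(\varphi)$ has degree less than $Dd$, so

$$\varphi(z_0)\text{ has the same depth as }\varphi\text{ for all but at most }Dd\text{ points }z_0\in\mathbb F.\tag{2.1}$$

## 3. An approximation algorithm

We first show that every sufficiently wide matrix has a moderately concentrated null vector.

**Lemma 3.1.** *If $n\ge2m$ and $L\in[m]$, one can compute in polynomial time a nonzero $z\in\ker A$ with $\|z\|_1\le2\sqrt{m/L}\,\|z\|_{(L)}$.*

**Proof.** Let $\Pi$ be the orthogonal projector of $\mathbb R^{2m}$ onto the kernel of the submatrix formed by the first $2m$ columns. Its trace is at least $m$. Hence its $L$ largest diagonal entries, indexed by a set $T$, have sum at least $L/2$.

Choose signs $y_i$, $i\in T$, successively so that $y_i\sum_{j\in T,\,j<i}\Pi_{ij}y_j\ge0$, and put $y_i=0$ outside $T$. Then $z:=\Pi y$ satisfies $\|z\|_2^2=\langle y,z\rangle\ge L/2$. Therefore

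$$\|z\|_{(L)}\ge\langle y,z\rangle\ge\sqrt{L/2}\,\|z\|_2\ge\sqrt{L/(4m)}\,\|z\|_1.$$

Extend $z$ by zeros. □

---

**Algorithm 1** Approximate solution of a feasible instance of (1.1).

**Step 1.** For $\theta=1,2,4,\dots$, each $j\in[n]$ and each sign, test by linear programming whether some feasible $x$ satisfies $\|x\|_1\le\pm\theta x_j$. Let $x^1$ be the first point found.

**Step 2.** If there is no box, compute a solution $x^2$ of $Ax=b$ with at most $m$ nonzero entries.

**Step 3.** If in addition $g=\|\cdot\|_{(K)}$, $K<m$ and $n\ge2m$, take $z$ from Lemma 3.1 with $L=K$ and set $x^3:=x^2+5\|x^2\|_1z/\|z\|_{(K)}$.

**Step 4.** Return the computed point $\hat x$ with the smallest value of $F$.

---

**Theorem 3.2.** *Let $F_\star$ be the infimum in (1.1). In Examples 1 and 2, Algorithm 1 runs in polynomial time, and the following statements hold.*

(i) *If $g=\|\cdot\|_2$, then $F(\hat x)\le2F_\star^2$. If there is no box, then also $F(\hat x)\le\sqrt2\,m^{1/4}F_\star$.*

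(ii) *If $g=\|\cdot\|_{(K)}$, then $F(\hat x)\le2KF_\star$. If there is no box and $n\ge2m$, then also $F(\hat x)\le3m^{1/3}F_\star$.*

**Proof.** Feasible points are nonzero and satisfy $1\le\|x\|_1/\|x\|_\infty\le n$. Step 1 therefore stops with $\theta<2n$, and for every feasible $x$,

$$F(x^1)\le\|x^1\|_1/\|x^1\|_\infty\le2\|x\|_1/\|x\|_\infty.$$

The first claims of Items (i) and (ii) follow from $\|x\|_2^2\le\|x\|_1\|x\|_\infty$ and $\|x\|_{(K)}\le K\|x\|_\infty$.

In Item (i) we also have $F(x^2)\le\sqrt m$, so $F(\hat x)^2\le2F_\star^2\sqrt m$.

In Item (ii), the point $x^2$ is optimal if $K\ge m$. Otherwise the triangle inequality gives $F(x^3)\le\frac32\|z\|_1/\|z\|_{(K)}\le3\sqrt{m/K}$. Thus $F(\hat x)^3\le2KF_\star\cdot9m/K\le27mF_\star^3$, since $F_\star\ge1$. □

## 4. The matrix of a Boolean formula

Fix integers $k\ge2$ and $d\ge3$, and a prime $p>\max\{d,k\}$. We regard $[d]$ as a subset of $\mathbb F$. Let $\Phi$ be a 3-CNF formula with at most $d^2\lfloor\log_2p\rfloor$ variables. We construct a matrix $B$ whose kernel contains a sparse vector if $\Phi$ is satisfiable. If $\Phi$ is unsatisfiable and $p$ is large, we show that the kernel contains only well-spread vectors.

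### 4.1. Labels and sites

Distribute the variables of $\Phi$ among the cells of a $d\times d$ array, with at most $\lfloor\log_2p\rfloor$ in each cell. An element of $\mathbb F=\{0,\dots,p-1\}$ assigns truth values to the variables of a cell through its lowest binary digits. Every assignment of the cell arises in this way.

A *type* is a three-element set $I\subseteq[d]$. There are $R:=\binom d3$ types. A triple $w=(w_i)_{i\in I}$ of univariate polynomials of degree less than $d$ assigns the value $w_i(j)$ to the cell $(i,j)\in I\times[d]$. We call $w$ *admissible* if this assignment satisfies every clause whose variables all lie in these cells.

For a function $W(s,t)$, write

$$J_sW:=(\partial_s^jW)_{0\le j<k},\qquad J_tW:=(\partial_t^lW)_{0\le l<k},\qquad \mathbf JW:=(\partial_s^j\partial_t^lW)_{0\le j,l<k}.$$

Row $0$ of the matrix $\mathbf JW$ is $J_tW$, and column $0$ is $J_sW$.

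A *site* is a tuple $(I,\sigma,\tau,\xi,\eta)$, where $I$ is a type, $\sigma,\tau\in\mathbb F$, $\xi\in\mathbb F^{k\times k}$ and $\eta\in(\mathbb F^k)^I$. There are two kinds of *labels*.

- A *vertical label* is a tuple $(I,\sigma,U,w)$, where $\sigma\in\mathbb F$, $w$ is admissible for the type $I$, and $U\in\mathbb F[s,t]$ has $\deg_sU<k$ and $\deg_tU<d$. It passes through the $p$ sites
$$\big(I,\sigma,z,\ \mathbf JU(\sigma,z),\ (Jw_i(z))_{i\in I}\big),\qquad z\in\mathbb F.\tag{4.1}$$

- A *horizontal label* is a pair $(\tau,V)$, where $\tau\in\mathbb F$ and $V\in\mathbb F[s,t]$ has $\deg_sV<d$ and $\deg_tV<k$. It passes through the $Rp$ sites
$$\big(I,z,\tau,\ \mathbf JV(z,\tau),\ (J_tV(i,\tau))_{i\in I}\big),\qquad z\in\mathbb F,\ I\text{ a type}.\tag{4.2}$$

The matrix $B$ has one row for each site and one column for each label. Its entry is $1$ when a vertical label passes through the site, $-1$ when a horizontal label does, and $0$ otherwise. Let $n$ be the number of labels, and put $K:=(R+1)p$.

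**Lemma 4.1.** *If $\Phi$ is satisfiable, then $\ker B$ contains a 0–1 vector with exactly $K$ ones.*

**Proof.** Choose $P\in\mathbb F[s,t]$, of degree less than $d$ in each variable, whose values on $[d]^2$ encode a satisfying assignment. Let $U_\sigma$ be the remainder of $P$ modulo $(s-\sigma)^k$, and let $V_\tau$ be its remainder modulo $(t-\tau)^k$.

Select the labels $(I,\sigma,U_\sigma,(P(i,\cdot))_{i\in I})$ for all $I,\sigma$, and $(\tau,V_\tau)$ for all $\tau$. For each triple $(I,\sigma,\tau)$, the corresponding vertical and horizontal labels pass through the same site. Hence the $K$ selected columns sum to zero. □

### 4.2. Active labels

Let $L\in[n]$ and $D$ be positive integers such that

$$D^{k-1}\ge k!\,(2k+3)\,dL\qquad\text{and}\qquad p\ge12R\Delta,\quad\text{where }\Delta:=3Rkd^2D^2.\tag{4.3}$$

Fix a set $T$ of $L$ labels.

Every site carries $2k+3$ vectors in $\mathbb F^k$: the rows of $\xi$, the columns of $\xi$, and the three vectors $\eta_i$. If $z$ is treated as an indeterminate in (4.1) or (4.2), these become vectors of polynomials of degree less than $d$. We call them the *profiles* of the label.

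For a horizontal label, the $2k$ profiles coming from $\xi$ do not depend on $I$. Its remaining profiles are constants, namely values of the row-$0$ profile $J_tV(z,\tau)$. Consequently,

$$\text{a polynomial vanishing on the }2k\text{ matrix profiles of a horizontal label vanishes on all its profiles.}\tag{4.4}$$

Consider polynomials $Q\in\mathbb F[y_0,\dots,y_{k-1}]$ of degree at most $D$. Requiring $Q$ to vanish identically on every profile of every label in $T$ imposes at most $(2k+3)LDd$ homogeneous linear conditions. The number of coefficients is $\binom{D+k}k>D^k/k!$. By (4.3), there is a nonzero solution $Q$, which is necessarily nonconstant. We fix it, and take all depths with respect to it.

A label is *active* if all its profiles have positive depth, that is, if $Q$ vanishes on them. Thus the labels in $T$ are active.

A site through which a label passes is *regular* for that label if each of its $2k+3$ vectors has the same depth as the corresponding profile. Otherwise it is *irregular* for that label.

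**Lemma 4.2.** *The following statements hold.*

(i) *Every label has at most $\Delta$ irregular sites.*

(ii) *If a site is regular for two labels and one of them is active, so is the other.*

(iii) *A site is regular for at most one active vertical label and at most one active horizontal label.*

**Proof.** By (2.1), a label has at most $R(2k+3)Dd\le\Delta$ irregular sites. This is Item (i).

In Item (ii), all vectors of the site have positive depth. So do the corresponding profiles of the other label. That label is active, by (4.4) if it is horizontal.

For Item (iii), note that a vertical label with given $I$ and $\sigma$ is determined by the polynomials $\partial_s^jU(\sigma,z)$, $j<k$, and $w_i(z)$, $i\in I$. For each of these polynomials $f$, the vector $Jf$ is a profile.

Suppose that a site $(I,\sigma,\tau,\xi,\eta)$ is regular for two active vertical labels, and let $f_1,f_2$ be corresponding polynomials of the two. Then $Jf_1(\tau)=Jf_2(\tau)$. This vector has some depth $r\ge1$, which by regularity is also the depth of $Jf_1$ and $Jf_2$. Hence both polynomials solve $Q_{r-1}$, and the separant $Q_r$ is nonzero at $Jf_1(\tau)$. Proposition 2.2 (ii) gives $f_1=f_2$.

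The horizontal case is the same, with the polynomials $\partial_t^lV(z,\tau)$, $l<k$. □

Let $\Gamma$ be the bipartite graph on the active labels in which a vertical and a horizontal label are adjacent if some site is regular for both. Such a pair shares only one site. By Lemma 4.2 (iii), the neighbors of a vertical label have distinct values of $\tau$, and the neighbors of a horizontal label have distinct pairs $(I,\sigma)$.

### 4.3. Rigidity and expansion

The next lemma is the core of the argument. It places no bound on the number of vertices.

**Lemma 4.3.** *Suppose that $\Gamma$ has a subgraph $\Gamma'$ of minimum degree at least $\Delta$, in which some horizontal label $v_0=(\tau_0,V_0)$ has neighbors of every type. Then $\Phi$ is satisfiable.*

**Proof.** We may assume that $\Gamma'$ is connected. Throughout the proof, neighbors are taken in $\Gamma'$.

Adjacent labels have row-$0$ profiles of equal depth, so this depth has one value $r\ge1$ on $\Gamma'$. Likewise, the column-$0$ profiles have one depth $r'\ge1$. Put $X:=Q_{r-1}$ and $Y:=Q_{r'-1}$. All labels $(I,\sigma,U,w)$ and $(\tau,V)$ of $\Gamma'$ then satisfy the polynomial identities

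$$Y(J_sU)(\sigma,t)=0,\qquad X(J_tV)(s,\tau)=0,\qquad Y(J_sV)(s,\tau)=0.\tag{4.5}$$

Moreover, at the site of each edge, $\widehat X$ is nonzero on row $0$ of $\xi$, and $\widehat Y$ is nonzero on column $0$.

*Step 1: every vertical label of $\Gamma'$ satisfies*

$$X(J_tU)\equiv0\pmod{(s-\sigma)^k}.\tag{4.6}$$

Let $(\tau,V)$ be a neighbor. Since $\mathbf JU(\sigma,\tau)=\mathbf JV(\sigma,\tau)$, we have

$$J_tU(s,\tau)\equiv J_tV(s,\tau)\pmod{(s-\sigma)^k}.\tag{4.7}$$

By (4.5), the congruence (4.6) therefore holds after the substitution $t=\tau$. For $j<k$, the coefficient of $(s-\sigma)^j$ in $X(J_tU)$ is thus a polynomial in $t$ with at least $\Delta$ roots. Its degree is less than $Dd\le\Delta$, so it is zero.

*Step 2: construction of a rational function.* Let $H_j$ be the polynomials of Proposition 2.2 (i) for $X$. Put $\varphi(s):=J_tV_0(s,\tau_0)$, and define

$$P(s,t):=\sum_{j=0}^{d-1}\frac{H_j(\varphi(s))}{\widehat X(\varphi(s))^{2j}}\,\frac{(t-\tau_0)^j}{j!},\qquad \omega(s):=\widehat X(\varphi(s))^{2d}.$$

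Here $\widehat X(\varphi)\neq0$ because $\varphi$ has depth $r$. Both $\omega$ and $\omega P$ are polynomials of degree at most $2d^2D$ in $s$.

Let $u=(I,\sigma,U,w)$ be a neighbor of $v_0$. Then $\omega(\sigma)\ne0$. By Step 1, $U$ solves $X$ in the algebra $\mathbb F[s,t]/((s-\sigma)^k)$ with the derivation $\partial_t$. Apply Proposition 2.2 (i) in this algebra, set $t=\tau_0$, and use (4.7). We obtain

$$\widehat X(\varphi(s))^{2j}\,\partial_t^jU(s,\tau_0)\equiv H_j(\varphi(s))\pmod{(s-\sigma)^k}.$$

Since $\deg_tU<d<p$, Taylor's formula gives $U\equiv P$ modulo $(s-\sigma)^k$ in $\mathbb F[s,t,1/\omega]$. In particular,

$$J_sP(\sigma,t)=J_sU(\sigma,t).\tag{4.8}$$

*Step 3: $Y(J_sP)=0$.* For $j<k$, the function $\omega^k\partial_s^jP$ is a polynomial of degree at most $2kd^2D$ in $s$. Hence $\omega^{kD}Y(J_sP)$ is a polynomial of degree at most $2kd^2D^2$ in $s$.

By (4.5) and (4.8), this polynomial vanishes identically on the line $s=\sigma$ for every neighbor of $v_0$. These neighbors supply at least $\Delta/R=3kd^2D^2$ distinct values of $\sigma$. The polynomial is therefore zero.

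*Step 4: $P$ encodes a satisfying assignment.* Let $u=(I,\sigma,U,w)$ be a neighbor of $v_0$, and let $(\tau,V)$ be a neighbor of $u$. By Step 3 and (4.5), both $P(\cdot,\tau)$ and $V(\cdot,\tau)$ solve $Y$. By (4.8),

$$J_sP(\sigma,\tau)=J_sU(\sigma,\tau)=J_sV(\sigma,\tau),$$

and $\widehat Y$ is nonzero at this vector. The difference of the two functions has a numerator of degree at most $2d^2D+d<p$. Proposition 2.2 (ii) yields

$$P(\cdot,\tau)=V(\cdot,\tau).\tag{4.9}$$

For a fixed $u$, this holds for at least $d$ values of $\tau$. Since $\deg_tP<d$, Lagrange interpolation in $t$ shows that $P$ is a polynomial.

Now compare the $\eta$-parts of (4.1) and (4.2). For these values of $\tau$ and all $i\in I$, we get $w_i(\tau)=V(i,\tau)=P(i,\tau)$. Hence $w_i=P(i,\cdot)$.

The function $P$ does not depend on $u$, and $u$ can be chosen of any type. So $(P(i,\cdot))_{i\in I}$ is admissible for every $I$. Each clause involves at most three rows of the array, and therefore the values of $P$ on $[d]^2$ satisfy $\Phi$. □

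For a set $W$ of active labels, let $\partial W$ be the set of sites that are regular for exactly one label of $W$.

**Lemma 4.4.** *If $\Phi$ is unsatisfiable, then $|\partial W|\ge p|W|/(4R)$ for every set $W$ of active labels.*

**Proof.** Let $W$ contain $n_1$ vertical and $n_2$ horizontal labels, and let it span $E$ edges of $\Gamma$. Clearly $E\le pn_1$.

Repeatedly delete vertices of degree less than $\Delta$ from the induced graph. At most $\Delta|W|$ edges are lost. By Lemma 4.3, every remaining horizontal label lacks neighbors of some type, so it has degree at most $(R-1)p$. Hence $E\le(R-1)pn_2+\Delta|W|$.

Add the two bounds on $E$ with weights $1-\frac1{2R}$ and $1+\frac1{2R}$. This gives

$$2E\le\Big(1-\frac1{2R}\Big)pn_1+\Big(R-\frac12\Big)pn_2+2\Delta|W|.$$

By Lemma 4.2 (i) and (iii),

$$|\partial W|\ge pn_1+Rpn_2-\Delta|W|-2E\ge\Big(\frac p{2R}-3\Delta\Big)|W|.$$

The claim follows from (4.3). □

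### 4.4. A robust null space inequality

**Proposition 4.5.** *Suppose that $\Phi$ is unsatisfiable and that (4.3) holds. Then, for all $x\in\mathbb R^n$,*

$$\|x\|_{(L)}\le\frac{8R\Delta}{p}\|x\|_1+8R^{3/2}\sqrt{\frac Lp}\,\|Bx\|_2.\tag{4.10}$$

**Proof.** Apply the preceding construction to a set $T$ indexing $L$ entries of $x$ of largest modulus. Let $\mathcal E$ be the set of sites that are regular for some active label. For $e\in\mathcal E$, let $x_e'$ be the entry of $x$ at the active vertical label for which $e$ is regular, or $0$ if there is none. Define $x_e''$ in the same way for horizontal labels.

By Lemma 4.2 (ii) and (iii), the site $e$ is irregular for every other label passing through it. Let $\rho_e$ be the sum of $|x_u|$ over those labels $u$. With Lemma 4.2 (i), we get

$$|x'_e-x''_e|\le|(Bx)_e|+\rho_e,\qquad\sum_{e\in\mathcal E}\rho_e\le\Delta\|x\|_1.\tag{4.11}$$

For $\mu>0$, let $\psi$ be the Huber function: $\psi(y)=y^2/(2\mu)$ for $|y|\le\mu$, and $\psi(y)=|y|-\mu/2$ otherwise. It is convex, and

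$$|\psi'|\le1,\qquad(\psi')^2\le2\psi/\mu,\qquad|y|\le\psi(y)+\mu/2.$$

Put $\Psi:=\sum_{u\text{ active}}\psi(x_u)$ and $h:=p/(4R)$. Apply Lemma 4.4 to the sets $W_\theta:=\{u\text{ active}:\psi(x_u)>\theta\}$ and integrate:

$$h\Psi\le\int_0^\infty|\partial W_\theta|\,d\theta=\sum_{e\in\mathcal E}|\psi(x'_e)-\psi(x''_e)|\le\sum_{e\in\mathcal E}\gamma_e|x'_e-x''_e|,$$

where $\gamma_e:=\max\{|\psi'(x'_e)|,|\psi'(x''_e)|\}\le1$.

Each label passes through at most $Rp$ sites, so $\sum_e\gamma_e^2\le2Rp\Psi/\mu$. By (4.11) and the Cauchy–Schwarz inequality,

$$h\Psi\le\Delta\|x\|_1+\sqrt{\frac{2Rp\Psi}{\mu}}\,\|Bx\|_2\le\Delta\|x\|_1+\frac{h\Psi}2+\frac{Rp}{\mu h}\|Bx\|_2^2.$$

All labels of $T$ are active. Therefore

$$\|x\|_{(L)}\le\Psi+\frac{L\mu}2\le\frac{2\Delta}h\|x\|_1+\frac{2Rp}{\mu h^2}\|Bx\|_2^2+\frac{L\mu}2.$$

Taking the infimum over $\mu>0$ gives (4.10). □

## 5. Lower bounds for polynomial-time algorithms

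The residual in (4.10) is Euclidean, so we can reduce the number of rows by a random projection.

**Theorem 5.1.** *Suppose that Assumption 1 holds. Fix an integer $c\ge2$ and numbers $\epsilon\in(0,1/2)$ and $a>0$. Then there is $\delta>0$ with the following property. Consider pairs $(A,K)$ in which $A\in\mathbb Z^{m\times n}$ has entries of modulus at most $K$, $m=K^c$, and $n^\delta\le m\le n/4$. No randomized algorithm with running time $O(n^a)$ distinguishes, for all large $n$, between the following two cases.*

(Y) *The kernel of $A$ contains a 0–1 vector with exactly $K$ ones.*

(N) *For all $x\in\mathbb R^n$ and $L\in[n]$,*
$$\|x\|_{(L)}\le K^\epsilon\left(\frac1K+\sqrt{\frac Lm}\right)\big(\|x\|_1+\|Ax\|_2\big).\tag{5.1}$$

**Proof.** Fix an integer $k\ge3$ with $2c/(k-1)<\epsilon$. Then fix an integer $d\ge k$ with

$$(a+4)(k+4)/d\le\kappa,$$

and put $\delta:=1/((k+4)d)$. It is essential that $k$ does not depend on $d$. Implied constants below may depend on these fixed parameters.

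Given a formula $\Phi$ with $N$ variables, $N$ large, choose a prime $p$ between $2^{\lceil N/d^2\rceil}$ and $2^{\lceil N/d^2\rceil+1}$. Construct $B$ and $K=(R+1)p$ as in Section 4.1, and put $m:=K^c$. The matrix $B$ has $Rp^{2+k^2+3k}$ rows, and

$$p^{1+kd}\le n\le(R+1)p^{1+(k+3)d}.$$

For large $N$, both dimensions of $B$ are at most $p^{(k+4)d}$, and $n^\delta\le m\le n/4$.

Let $G$ be a uniformly random sign matrix with $m$ rows, and set $A:=GB$. The entries of $A$ have modulus at most $Rp\le K$. If $\Phi$ is satisfiable, then (Y) holds by Lemma 4.1.

Suppose that $\Phi$ is unsatisfiable. Let $D$ be the least positive integer with $D^{k-1}\ge k!(2k+3)dm$. Then

$$\Delta=O(K^{2c/(k-1)})=o(K^\epsilon),$$

so (4.3) holds for all $L\le m$ when $N$ is large. The columns of $B$ have Euclidean norm at most $\sqrt{Rp}$. By Proposition 4.5 and Lemma 2.1, with probability at least $0.99$ we have, for all $x$ and all $L\le m$,

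$$\|x\|_{(L)}\le\frac{8R\Delta}p\|x\|_1+\sqrt{\frac Lm}\left(8C_0R^2\sqrt{\log(2n)}\,\|x\|_1+\frac{8R^{3/2}}{\sqrt p}\|Ax\|_2\right).$$

Since $\log n=O(\log K)$, this implies (5.1) for large $N$. For $L>m$, inequality (5.1) is trivial. So (N) holds with probability at least $0.99$.

The matrix $A$ can be constructed in time $p^{3(k+4)d}N^{O(1)}$, and $p\le2^{N/d^2+2}$. An algorithm as in the statement would thus decide satisfiability in time $O(2^{(a+4)(k+4)N/d})$, with success probability at least $0.66$. A constant number of repetitions raises this above $2/3$, contradicting Assumption 1. □

For $c=2$, case (N) gives $\alpha_L(A)\le2K^\epsilon\sqrt{L/m}$. By Lemma 3.1, every matrix of this size has $\alpha_L\ge\frac12\sqrt{L/m}$ for $L\le m$. Thus, under Assumption 1, a matrix with $\sqrt m$ dependent columns cannot be efficiently told apart from one whose null space constants are all nearly the smallest possible.

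We can now show that the exponents in Theorem 3.2 are optimal.

**Theorem 5.2.** *Suppose that Assumption 1 holds, and let $\epsilon>0$. Consider instances of (1.1) with $n\ge2m$ in which a 0–1 vector with $K$ ones is feasible, where $K$ is given. On these instances, no randomized polynomial-time algorithm does any of the following:*

(i) *approximate the $L_1/L_2$ model within a factor $m^{1/4-\epsilon}$;*

(ii) *approximate the $L_1/S_K$ model within a factor $m^{1/3-\epsilon}$, or within a factor $K^{1-\epsilon}$;*

(iii) *find, in either model, a feasible point with objective value at most $K^{1-\epsilon}$.*

*The same holds for (1.2) with $\lambda=1$.*

**Proof.** We may assume $\epsilon<1/4$. Take a pair $(A,K)$ as in Theorem 5.1, with $\epsilon/2$ in place of $\epsilon$. Form the system of $m+1$ equations

$$Ax=0,\qquad\sum_ix_i=K.$$

With $\lambda=1$, the numerator in (1.2) is

$$\nu(x):=\|x\|_1+\tfrac12\|Ax\|_2^2+\tfrac12\Big(\sum_ix_i-K\Big)^2.$$

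It equals $\|x\|_1$ on the feasible set of (1.1), so we can treat both problems together. We have $\nu(x)\ge\min_y\{|y|+\frac12(y-K)^2\}=K-\frac12$. For $K\ge3$, it follows that $\|Ax\|_2\le\sqrt{2\nu(x)}\le\nu(x)$. Hence, in case (N),

$$\|x\|_{(L)}\le2K^{\epsilon/2}\left(\frac1K+\sqrt{\frac Lm}\right)\nu(x)\qquad\text{for all }x\text{ and }L.\tag{5.2}$$

Below, $n$ is large. Since $K^c\ge n^\delta$, so is $K$, and $\log n=O(\log K)$.

For the $L_1/S_K$ model, take $c=3$. In case (N), inequality (5.2) with $L=K$ shows that every nonzero point has objective value at least $K^{1-\epsilon/2}/4>K^{1-\epsilon}$. In case (Y), the optimal value is $1$, and $(m+1)^{1/3-\epsilon}\le K^{1-\epsilon}$.

For the $L_1/L_2$ model, take $c=2$. In case (N), the $L$-th largest modulus of an entry of $x$ is at most

$$\|x\|_{(L)}/L\le4K^{\epsilon/2-1}L^{-1/2}\nu(x).$$

Summing the squares gives $\|x\|_2\le4K^{\epsilon/2-1}\sqrt{1+\log n}\;\nu(x)$. Every nonzero point again has objective value greater than $K^{1-\epsilon}$. In case (Y), the optimal value is at most $\sqrt K$, and $(m+1)^{1/4-\epsilon}\sqrt K\le K^{1-\epsilon}$.

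Now suppose that an algorithm as in Item (i), (ii) or (iii) exists. Run it for its polynomial time bound, and accept if it returns a feasible point of objective value at most $K^{1-\epsilon}$. In case (Y), the instance satisfies the hypotheses of the theorem, because the box contains $[0,1]^n$. So we accept with probability at least $2/3$. In case (N) we never accept.

The instance has encoding length $O(n^3)$. This test therefore takes time $O(n^a)$ for some $a$ independent of $\delta$, which contradicts Theorem 5.1. □

In particular, Theorem 5.2 applies to PGSA_BE with any polynomial-time initialization and polynomially many iterations carried out in polynomial precision. Theorem 5.1 also limits what can be verified about $\ell_1$ minimization.

**Corollary 5.3.** *Suppose that Assumption 1 holds, and let $\epsilon\in(0,1/2)$. No randomized polynomial-time algorithm does either of the following:*

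(i) *compute, given $A$ and $K$, a number between $\alpha_K(A)$ and $K^{1-\epsilon}\alpha_K(A)$;*

(ii) *distinguish matrices with $m$ rows that have a linearly dependent set of at most $m^\epsilon$ columns from those for which $\ell_1$ minimization recovers every vector with at most $m^{1-\epsilon}$ nonzero entries.*

**Proof.** For Item (i), use Theorem 5.1 with $c=3$ and with $\epsilon/2$ in place of $\epsilon$. Then $\alpha_K=1$ in case (Y), and $\alpha_K\le2K^{\epsilon/2-1}$ in case (N).

For Item (ii), use it with $c\ge1/\epsilon$ and with $1/4$ in place of $\epsilon$. In case (Y), there are $K\le m^\epsilon$ dependent columns. In case (N), the order $L=m/K\ge m^{1-\epsilon}$ satisfies $\alpha_L\le2K^{-1/4}<1/2$ for large $K$. □

## 6. Conclusion

Under the randomized exponential time hypothesis, we have determined the best worst-case approximation exponents for the two ratio models. Without a box, the exponent of $m$ is $1/4$ for $L_1/L_2$ and, when $n\ge2m$, it is $1/3$ for $L_1/S_K$. The exponent of $K$ for $L_1/S_K$ is $1$, with or without a box. The existence of an exactly sparse solution does not improve these exponents, so stronger guarantees for fractional algorithms require further information about the instance.

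In Theorem 5.1, the number $\delta$ decreases as the permitted running time grows. Our argument therefore does not settle the case $n=O(m)$, and it does not prove NP-hardness at these factors.

## Appendix A. Proof of Proposition 2.2

**Proof.** Let $y_e$ be the variable of largest index in $Q$, and put $S:=\widehat Q$. Define a derivation of $\mathbb F[y_0,\dots,y_e]$ by

$$\mathcal DH:=S\sum_{i<e}y_{i+1}\frac{\partial H}{\partial y_i}-\Big(\sum_{i<e}y_{i+1}\frac{\partial Q}{\partial y_i}\Big)\frac{\partial H}{\partial y_e}.$$

It raises degrees by at most $D-1$. If $f$ solves $Q$, then differentiating $Q(Jf)=0$ gives

$$S(Jf)f^{(e+1)}=-\sum_{i<e}f^{(i+1)}\frac{\partial Q}{\partial y_i}(Jf).$$

Hence $S(Jf)\,(H(Jf))'=(\mathcal DH)(Jf)$ for all $H\in\mathbb F[y_0,\dots,y_e]$.

Set $H_0:=y_0$ and $H_{j+1}:=S\,\mathcal DH_j-2j\,(\mathcal DS)H_j$. The degree bound follows by induction. The identity in Item (i) is trivial for $j=0$. Differentiating it for a given $j$ and multiplying by $S(Jf)^2$ gives it for $j+1$.

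In the setting of Item (ii), Item (i) shows that $f_1^{(j)}(z_0)=f_2^{(j)}(z_0)$ for all $j$. Since $j!\neq0$ in $\mathbb F$ for $j<p$, the function $f_1-f_2$ vanishes to order at least $p$ at $z_0$. So does its numerator, which has degree less than $p$ and must be zero. □
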